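\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{lmodern,amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\cD}{\mathcal D}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cL}{\mathcal L}
\newcommand{\cG}{\mathcal G}
\newcommand{\cT}{\mathcal T}
\newcommand{\sW}{\mathsf W}
\newcommand{\drift}{\mathsf b}
\newcommand{\vol}{\mathsf s}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Comparison for Killed McKean--Vlasov Contagion by Convex Separation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
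We give a short proof of the comparison principle of Zhang and Wang for the HJB equation of controlled McKean--Vlasov contagion with killing and common noise. Convex separation in finite dimensions turns a viscosity supersolution into a controlled Markov chain, and a limit of such chains is a controlled flow whose cost the supersolution dominates. Applying this fact twice gives comparison, without doubling of variables, smooth gauge or Ishii lemma. We assume compact controls, continuous costs, bounded continuous killing, continuous drift of linear growth, constant volatilities, and well-posed controlled dynamics. We verify well-posedness when the killing is Lipschitz and the drift is Lipschitz in the state and in the $1$-Wasserstein or bounded-Lipschitz distance. The result covers bounded continuous sub- and supersolutions, any number of populations, and degenerate noise.
\end{abstract}

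\noindent\textbf{Keywords.} McKean--Vlasov control, killing, common noise, viscosity solutions, comparison principle, martingale problems

\smallskip
\noindent\textbf{MSC codes.} 49L25, 93E20, 60H30, 35R15

\section{Introduction}

In a contagion model with killing, each institution defaults at a rate that depends on its financial health, and defaults weaken the survivors. A regulator who acts on whole populations then controls a vector of sub-probability measures, shaken by a common noise. The Hamilton--Jacobi--Bellman (HJB) equation of this problem is of second order on a space that is not locally compact, and it contains a term that moves mass to a cemetery state.

The main result of Zhang and Wang~\cite[Theorem~3]{ZW} is a comparison principle for this equation with two populations. Their argument doubles the variables, invokes a smooth gauge and an Ishii inequality on Wasserstein space, estimates the killing term against the gauge, and removes four penalization parameters. Each of these steps serves to compare the Hamiltonian at two different measures. We avoid that comparison altogether. If $w$ is a supersolution and $\phi$ is a test function, then at a minimum point of $w-\phi$ some action makes the HJB expression nonpositive. The convex dual of this statement is one step of a controlled Markov chain, along which $w$ plus the accumulated cost decreases on average. Letting the step tend to zero gives a control whose cost is at most $w$. The same construction, applied to the negative of a subsolution $u$ and to one action at a time, shows that every control costs at least $u$.

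We obtain three results. First, comparison holds for bounded continuous sub- and supersolutions when the controls are compact, the coefficients are continuous with the usual growth, the volatilities are constant, and the controlled dynamics are well posed (Theorem~\ref{thm:comparison}). Well-posedness is also a hypothesis of~\cite[Theorem~3]{ZW}. Their restrictions to two populations, nondegenerate idiosyncratic noise and uniformly continuous functions are not needed. Second, under the same assumptions, the compactness lemma used for comparison also gives an optimal relaxed control, equality of the relaxed and strict values, and the HJB characterization (Theorem~\ref{thm:control}). Third, we check well-posedness directly for Lipschitz killing and $1$-Wasserstein Lipschitz drift (Proposition~\ref{prop:wp}). No result of~\cite{ZW} is used. Beyond separation in $\R^N$, the comparison proof needs only textbook facts on tightness and martingale problems.

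The closest precedent for the method is the construction of solutions of a martingale problem from the positive maximum principle in Ethier and Kurtz~\cite[Theorem~4.5.4]{EK}, where transition kernels come from the Hahn--Banach theorem. Stockbridge~\cite{St} developed this approach for controlled problems, and Larsson and Svaluto-Ferro~\cite{LS} applied the positive maximum principle to measure-valued processes. Our step is to carry a nonsmooth supersolution through the construction as one more linear constraint. The duality behind it is that of Fleming and Vermes~\cite{FV}.

The particle limits and the steep-killing limit of~\cite{ZW} are not considered here. Section~\ref{sec:model} fixes the model, Section~\ref{sec:results} states the results, and Section~\ref{sec:proofs} proves the two theorems. Section~\ref{sec:discussion} discusses the scope of the method, and Appendix~\ref{app} verifies well-posedness.

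\paragraph{Related literature.}
Mean-field contagion through hitting times is studied by Hambly, Ledger, and S\o jmark~\cite{HLS}, and its controlled version with killing by Hambly and Jettkant~\cite{HJ}. For comparison on Wasserstein space, Cosso, Gozzi, Kharroubi, Pham, and Rosestolato~\cite{CGKPR} combine a smooth gauge with particle approximations of the value function. Bayraktar, Ekren, He, and Zhang~\cite{BEHZ} treat common noise by a change of variables, a Fourier--Wasserstein penalty and an Ishii lemma. Ekren, He, Lan, and Tan~\cite{EHLT} double variables on finite measures, for equations with no second derivative in the measure.

Deducing comparison from sub- and superoptimality inequalities is a classical plan; see Lions~\cite{Lions} and \'Swi\k{e}ch~\cite{Sw}. Averboukh and Volkov~\cite{AV} obtain such bounds for deterministic control on Wasserstein space. Costantini and Kurtz~\cite{CK} prove the implication opposite to ours, that comparison gives uniqueness for a martingale problem, together with a partial converse under a range condition. Our perturbed minimization is a version of the iteration of Borwein and Preiss~\cite{BP} with linear perturbations. Stegall-type lemmas serve a similar purpose in Bertucci and Lions~\cite{BL}.

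\section{Model}\label{sec:model}

\subsection{Killed multi-population dynamics}

Fix $T>0$ and $K\ge1$. Let $\cD$ be the set of $K$-tuples $\nu=(\nu^1,\dots,\nu^K)$ of sub-probability measures on $\R$ with finite second moments. The losses are $L^k(\nu)=1-\nu^k(\R)$, and $\mu^k=\nu^k+L^k\delta_\partial$ is a probability measure on $\R\cup\{\partial\}$. Extend the Euclidean metric by $d(x,\partial)=1+|x|$, and let $\sW_p$ be the sum over $k$ of the $p$-Wasserstein distances between the measures $\mu^k$. We give $\cD$ the complete separable metric $\sW_2$. For $K=2$ this is the decomposed state space of~\cite{ZW}. For $f=(f_1,\dots,f_K)$ write $\ip f\nu=\sum_k\int f_k\,d\nu^k$, and put $m_p(\nu)=\sum_k\int|x|^p\,d\nu^k$.

\begin{assumption}[Coefficients]\label{ass:coef}
The action set $A$ is a compact metric space. The costs $c:A\to\R$ and $\Phi:[0,1]^K\to\R$ are continuous. The intensities $\lambda_k:\R\times A\to[0,\infty)$ are bounded and continuous. The drifts $b_k:\R\times\cD\to\R$ are continuous, with $|b_k(x,\nu)|\le C(1+|x|+m_2(\nu)^{1/2})$. The volatilities $\sigma_0,\dots,\sigma_K\ge0$ and the contagion matrix $\Gamma$ are constant.
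\end{assumption}

Define
\begin{align*}
\beta_k(x,\nu,a)&=b_k(x,\nu)-\sum_l\Gamma_{kl}\int\lambda_l(\cdot,a)\,d\nu^l,\\
\drift_f(\nu,a)&=\sum_k\int\Big[\beta_k(\cdot,\nu,a)f_k'+\tfrac12(\sigma_k^2+\sigma_0^2)f_k''-\lambda_k(\cdot,a)f_k\Big]d\nu^k,
\qquad \vol_f(\nu)=\sigma_0\ip{f'}\nu .
\end{align*}
A \emph{control} on $[t_0,t_1]\subset[0,T]$ consists of a filtered probability space satisfying the usual conditions, a Brownian motion $W^0$ started at time $t_0$, and a progressively measurable $\mathcal P(A)$-valued process $\vartheta$. A function of $a$ evaluated at $\vartheta_s$ means its $\vartheta_s$-average. We identify $\vartheta$ with $\vartheta_s(da)\,ds$, a point in a weakly compact space of measures. A \emph{solution} is a control together with a continuous adapted $\cD$-valued process such that
\begin{equation}\label{eq:state}
d\ip f{\nu_s}=\drift_f(\nu_s,\vartheta_s)\,ds+\vol_f(\nu_s)\,dW^0_s,\qquad f\in C_c^\infty(\R)^K .
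\end{equation}
By cutting off, \eqref{eq:state} extends to smooth $f$ with bounded $f''$.

\begin{assumption}[Well-posedness]\label{ass:wp}
For every time interval, initial state and law of a control $(W^0,\vartheta)$, there is a solution with these data, and the law of $(W^0,\vartheta,\nu_\cdot)$ is unique.
\end{assumption}

We use two standard facts about controls and solutions.

First, put $M^f=\ip f{\nu_\cdot}-\int\drift_f\,ds$. Equation \eqref{eq:state} holds exactly when $M^f$ is a martingale, up to its initial value, with brackets $[M^f]=\int\vol_f^2\,ds$ and $[M^f,W^0]=\int\vol_f\,ds$. Countably many $f$ suffice. Hence mixtures of solutions are solutions, the future of a solution conditioned on its past at a stopping time is a solution, and solutions can be pasted at a stopping time~\cite[Theorems~1.2.10 and~6.1.2]{SV}.

Second, call $\vartheta$ a \emph{step control} if, for a deterministic partition $(s_i)$, it equals $\delta_{a_i}$ on $[s_i,s_{i+1})$ with $a_i$ known at time $s_i$. The chattering lemma~\cite{ENJ} says that every control is an almost sure limit of step controls on the same space. Indeed, on each cell of a fine partition one plays in turn finitely many actions whose empirical measure approximates the average of $\vartheta$ over the preceding cell.

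\subsection{Control objective and HJB equation}

The value function is
\[
V(t,\nu)=\inf\E\Big[\Phi(L(\nu_T))+\int_t^Tc(\vartheta_s)\,ds\Big],
\]
where the infimum is over solutions on $[t,T]$ started at $\nu$. Write $\delta_k\phi(x)=\frac{\delta\phi}{\delta\mu^k}(x)-\frac{\delta\phi}{\delta\mu^k}(\partial)$ and $\delta\phi=(\delta_k\phi)_k$. The generator of~\cite{ZW} is\footnote{The displayed measure equation in~\cite{ZW} omits $\sigma_0^2$ from the coefficient of $f''$. Our \eqref{eq:state} follows the generator and the particle dynamics given there.}
\[
\cL^a\phi(\nu)=\drift_{\delta\phi}(\nu,a)+\frac{\sigma_0^2}2\sum_{k,l}\iint\partial_x\partial_y\,\delta_k\delta_l\phi(x,y)\,\nu^k(dx)\,\nu^l(dy),
\]
and the HJB equation is
\begin{equation}\label{eq:hjb}
\partial_tv+Hv=0,\qquad Hv=\min_{a\in A}\{c(a)+\cL^av\}.
\end{equation}
Our \emph{test functions} are
\[
\phi(t,\nu)=P\big(t,\ip{f^1}\nu,\dots,\ip{f^n}\nu\big)+\ip g\nu,
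\]
where $P$ is a polynomial, $f^i\in C_c^\infty(\R)^K$, and $g$ is smooth with bounded derivatives of each order at least two. For these,
\[
\cL^a\phi=\sum_i\partial_iP\,\drift_{f^i}+\frac12\sum_{i,j}\partial_{ij}P\,\vol_{f^i}\vol_{f^j}+\drift_g .
\]
Let $\cY=[0,T]\times\cD$. A bounded continuous function $w$ on $\cY$ is a \emph{supersolution} if $\partial_t\phi+H\phi\le0$ at each global minimum point of $w-\phi$ with $0<t<T$, for every test function $\phi$. A bounded continuous $u$ is a \emph{subsolution} if $\partial_t\phi+H\phi\ge0$ at each such maximum point of $u-\phi$.

Using more test functions, or local extrema, gives fewer sub- and supersolutions. A comparison principle for our definition therefore implies one for the smooth test functions and second-moment penalties used in~\cite{ZW}.

\section{Controlled contagion systems and HJB characterization}\label{sec:results}

\begin{proposition}[Well-posedness for Lipschitz coefficients]\label{prop:wp}
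Suppose that Assumption~\ref{ass:coef} holds and that
\[
|b_k(x,\nu)-b_k(y,\omega)|\le C\big(|x-y|+\sW_1(\nu,\omega)\big),\qquad |\lambda_k(x,a)-\lambda_k(y,a)|\le C|x-y| .
\]
Then Assumption~\ref{ass:wp} holds.
\end{proposition}

The distance $\sW_1$ dominates the differences of the losses and the bounded-Lipschitz distance $d_{\rm BL}$, which is the metric used for the drift in the mean-field and well-posedness arguments of~\cite{ZW}. For a drift that is Lipschitz only in $\sW_2$, well-posedness remains a hypothesis, as it is in~\cite[Theorem~3]{ZW}. We read that hypothesis as applying to the admissible controls of~\cite{ZW}, which are relaxed.

\begin{theorem}[Comparison principle]\label{thm:comparison}
Under Assumptions~\ref{ass:coef} and~\ref{ass:wp}, let $u$ be a bounded continuous subsolution and $w$ a bounded continuous supersolution of \eqref{eq:hjb}. If $u(T,\cdot)\le w(T,\cdot)$, then $u\le w$ on $[0,T]\times\cD$.
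\end{theorem}

The comparison principle of~\cite{ZW} is the case $K=2$, $A=[0,\bar a]^2$, $c(a)=\pi_1c_1(a^1)+\pi_2c_2(a^2)$ and $\sigma_1,\sigma_2>0$, with $u,w$ uniformly continuous. The next theorem gives the control statements of~\cite[Theorem~3]{ZW}.

\begin{theorem}[Optimal control and HJB characterization]\label{thm:control}
Let Assumptions~\ref{ass:coef} and~\ref{ass:wp} hold.
\begin{enumerate}
\item[(i)] The infimum defining $V$ is attained. It equals the infimum over step controls adapted to $W^0$.
\item[(ii)] $V$ is the unique bounded continuous viscosity solution of \eqref{eq:hjb} with $V(T,\nu)=\Phi(L(\nu))$.
\item[(iii)] Suppose that $A=[0,\bar a]^K$, $c(a)=\frac12\sum_k\pi_kr_k(a^k)^2$ with $\pi_kr_k>0$, and $\lambda_k(x,a)=\lambda_{0,k}(x)e^{-\eta_ka^k}$. Where $V$ is smooth, each minimizer $a$ in $HV$ satisfies
\[
a^k=\Pi_{[0,\bar a]}\Big(\frac{\eta_k}{\pi_kr_k}\int\lambda_k(\cdot,a)\,\mathcal M_k\,d\nu^k\Big),\qquad
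\mathcal M_k=-\delta_kV-\sum_l\Gamma_{lk}\int\partial_x\delta_lV\,d\nu^l,
\]
where $\Pi_{[0,\bar a]}$ is the projection onto $[0,\bar a]$.
\end{enumerate}
\end{theorem}

Part (i) needs neither convex costs nor a measurable selector. The proof of Theorem~\ref{thm:comparison} does not use Theorem~\ref{thm:control} or any property of $V$.

\section{Proofs of the main analytical results}\label{sec:proofs}

Assumption~\ref{ass:coef} is in force throughout. Assumption~\ref{ass:wp} is first used in Section~\ref{sec:comparison}.

\subsection{Tail functionals}

For integers $R\ge0$ put
\[
\rho(x)=1+x^2,\qquad g_R=\frac{\rho^2}{R+\rho},\qquad G_R(\nu)=\sum_k\int g_R\,d\nu^k .
\]
We also regard $G_R$ as a function on $\cY$. It is continuous and decreases to $0$ as $R\to\infty$. Since $\rho\le2g_R$ on $\{\rho\ge R\}$, a set on which $G_R\to0$ uniformly has uniformly integrable second moments. Such a set is therefore relatively compact.

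A \emph{penalty} is a sum $\Psi=\sum_Rq_RG_R$ with summable $q_R\ge0$. Penalties are test functions, because each derivative of $g_R=\rho-R+R^2/(R+\rho)$ of order at least two is bounded uniformly in $R$.

\begin{lemma}[Penalties]\label{lem:penalty}
\leavevmode
\begin{enumerate}
\item[(a)] There is $C_0\ge1$ such that $\cL^a\Psi\le C_0\Psi$ for every penalty $\Psi$ and every $a\in A$.
\item[(b)] If $F:\cY\to\R$ is continuous and bounded below and $\delta>0$, there is a penalty $\Psi\le\delta G_0$ such that $F+\Psi$ attains its minimum.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) It suffices to treat $G_R$ with a constant independent of $R$. The killing term is nonpositive. We have $|g_R'|\le4g_R\rho^{-1/2}$, $|g_R''|\le12g_R$ and $|\beta_k|\le C(\rho^{1/2}+m_2(\nu)^{1/2})$. So it remains to bound $m_2(\nu)^{1/2}\int g_R\rho^{-1/2}d\bar\nu$, where $\bar\nu=\sum_k\nu^k$. Apply Cauchy--Schwarz, and then Chebyshev's integral inequality to $\rho$ and the increasing function $g_R/\rho$ of $\rho$:
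\[
m_2(\nu)\Big(\int g_R\rho^{-1/2}d\bar\nu\Big)^2\le G_R\int\rho\,d\bar\nu\int\frac{g_R}\rho\,d\bar\nu\le KG_R^2 .
\]

(b) Put $F_1=F$. Given $F_j$, choose $y_j$ with $F_j(y_j)\le\inf F_j+4^{-j}$, choose $R_j$ with $\delta G_{R_j}(y_j)\le2^{-j}$, and set $F_{j+1}=F_j+\delta2^{-j}G_{R_j}$. Then $\inf F_{j+1}\le\inf F_j+2\cdot4^{-j}$. Hence, for $n>j$,
\[
\inf F_j+\delta2^{-j}G_{R_j}(y_n)\le F_n(y_n)\le\inf F_j+3\cdot4^{-j}.
\]
Thus $G_{R_j}(y_n)\le3\cdot2^{-j}/\delta$ for all $n>j$, so $(y_n)$ has a cluster point $y$. Let $\Psi=\delta\sum_j2^{-j}G_{R_j}$. For every $j$ we have $F_j(y)\le\limsup_nF_n(y_n)\le\inf(F+\Psi)$. Now let $j\to\infty$.
\end{proof}

\subsection{One step of the chain}

Fix an interval $[t_0,t_1]\subset[0,T]$ and a continuous $\chi:[0,T]\to[0,1]$ equal to $1$ on it. For $y=(t,\nu)$ set
\[
\cG^a\phi(y)=\chi(t)\,(\partial_t\phi+\cL^a\phi)(y),\qquad \hat c(y,a)=\chi(t)c(a).
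\]
The cutoff will switch the equation off at $t=0$ and $t=T$.

Choose $f^1,f^2,\ldots\in C_c^\infty(\R)^K$ such that every element of $C_c^\infty(\R)^K$ is a $C^2$ limit of some of them, with supports in one compact set. The \emph{coordinates} $p_0(y)=t$ and $p_j(y)=\ip{f^j}\nu$ are bounded and continuous, and they separate the points of $\cY$. List the monomials in the coordinates as $\phi_1,\phi_2,\dots$. Each $\cG^a\phi_j(y)$ is continuous in $(y,a)$ and bounded by $C_j(1+G_0(y))^{1/2}$.

The next lemma is the only place where the viscosity inequality is used.

\begin{lemma}[Separation]\label{lem:step}
Let $w$ be a supersolution, $\chi(0)=\chi(T)=0$, $0<h\le1/C_0$, $n\ge1$ and $y_0\in\cY$. There is a random variable $(Y,a)$ with finitely many values in $\cY\times A$ such that
\begin{align}
\E\big[w(Y)+h\hat c(Y,a)\big]-w(y_0)&\le h^2,\label{eq:s1}\\
\big|\E\big[\phi_j(Y)-h\cG^a\phi_j(Y)\big]-\phi_j(y_0)\big|&\le h^2,\qquad 1\le j\le n,\label{eq:s2}\\
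(1-C_0h)\,\E G_R(Y)-G_R(y_0)&\le h^2,\qquad 0\le R\le n.\label{eq:s3}
\end{align}
\end{lemma}

\begin{proof}
Split \eqref{eq:s2} into two inequalities for each $j$. The requirements then read $\E F_i(Y,a)\le h^2$ for a function $F=(F_1,\dots,F_N)$ on $\cY\times A$, where $F_1$ comes from \eqref{eq:s1} and is bounded.

Suppose they cannot be met. Then the convex hull of the range of $F$ misses $(-\infty,h^2)^N$. Separating these two convex sets gives a probability vector $q$ with $q\cdot F\ge h^2$ everywhere. Since $F_1$ is bounded, we may increase $q_1$ slightly and keep a positive lower bound. Dividing by $q_1$, we obtain a polynomial $\phi$ in the coordinates, a penalty $\Psi$ and $\eta>0$ such that, for all $(y,a)$,
\begin{equation}\label{eq:sep}
(w-\phi+\Psi)(y)-(w-\phi+\Psi)(y_0)+h\big[\hat c(y,a)+\cG^a\phi(y)-C_0\Psi(y)\big]\ge\eta .
\end{equation}
Adding a penalty $\Psi'$ to $\Psi$ changes the left side by $(1-C_0h)\Psi'(y)-\Psi'(y_0)\ge-\Psi'(y_0)$. By Lemma~\ref{lem:penalty}(b) we may therefore assume, after halving $\eta$, that $w-\phi+\Psi$ attains its minimum at a point $y$.

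Use $\phi-\Psi$ as a test function at $y$. There is an action $a$ with
\[
\hat c(y,a)+\cG^a\phi(y)\le\cG^a\Psi(y)\le C_0\Psi(y).
\]
The first inequality is the supersolution property if $0<t<T$, and is trivial otherwise because $\chi(t)=0$. The second is Lemma~\ref{lem:penalty}(a). At this $(y,a)$ the left side of \eqref{eq:sep} is nonpositive, a contradiction.
\end{proof}

\subsection{Compactness}

Let $h=(t_1-t_0)/n$, with $n$ so large that $C_0h\le\frac12$. An \emph{$n$-chain} is a sequence $(Y_i,a_i)_{0\le i\le n}$ of finitely valued random variables in $\cY\times A$ such that, given the past, $(Y_{i+1},a_{i+1})$ satisfies \eqref{eq:s2} and \eqref{eq:s3} with $y_0=Y_i$. We view it as the process equal to $(Y_i,\delta_{a_i})$ between the grid times $t_0+ih$ and $t_0+(i+1)h$. Paths in $\cY$ carry the Skorokhod topology.

\begin{lemma}[Compactness]\label{lem:compact}
\leavevmode
\begin{enumerate}
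\item[(a)] A sequence of $n$-chains started at $(t_0,\nu)$, with $n\to\infty$, is tight. Every limit has the law of $((s,\nu_s)_s,\vartheta)$ for some solution on $[t_0,t_1]$ started at $\nu$.
\item[(b)] A sequence of solutions $(W^0,\vartheta,\nu_\cdot)$ on $[t_0,t_1]$ with convergent initial states is tight, and every limit is a solution.
\item[(c)] Given $\nu$ and $\varepsilon>0$, there is a compact subset of $\cD$ in which every solution started at $\nu$, on any subinterval of $[0,T]$, stays with probability at least $1-\varepsilon$.
\end{enumerate}
\end{lemma}

\begin{proof}
We treat chains and solutions together. For a solution, put $Y_s=(s,\nu_s)$ and $h=0$, and regard every time as a grid time. It\^o's formula then replaces \eqref{eq:s2}.

\emph{Compact containment.} For a chain and $R\le n$, inequality \eqref{eq:s3} and $C_0\ge1$ make $(1-C_0h)^i(G_R(Y_i)+h)$ a nonnegative supermartingale. For a solution, Lemma~\ref{lem:penalty}(a) does the same for $e^{-C_0s}G_R(\nu_s)$. With $C=e^{2C_0T}$, it follows that
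\begin{equation}\label{eq:moment}
\E G_0(Y_s)\le C\big(G_0(Y_{t_0})+h\big),\qquad
\Prob\Big(\sup_sG_R(Y_s)>\eta\Big)\le\frac C\eta\big(G_R(Y_{t_0})+h\big).
\end{equation}
For each $\eta>0$, the last probability tends to $0$ as $R\to\infty$, uniformly along the sequence. Indeed, \eqref{eq:moment} handles all large indices, and each remaining process has paths with compact range, on which $G_R\to0$ uniformly by Dini's theorem. Choose $R_j$ so that the probability is at most $\varepsilon2^{-j}$ for $\eta=1/j$. With probability at least $1-\varepsilon$ the path stays in the compact set $\bigcap_j\{G_{R_j}\le1/j\}$. The same choice, made from \eqref{eq:moment} with $h=0$, proves (c).

\emph{Modulus of continuity.} Fix a coordinate $p$ and grid times $r<s$. Let $e$ be the supremum of $\E(p(Y_v)-p(Y_r))^4$ over grid times $v\in[r,s]$. For $z$ in the range of $p$, the function $(p-z)^4$ is a combination of $1,p,\dots,p^4$ with bounded coefficients, and
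\[
|\cG^a(p-z)^4|\le C(p-z)^2(1+G_0)^{1/2}.
\]
Take $z=p(Y_r)$ and sum \eqref{eq:s2} over the steps after $r$. For large $n$, Cauchy--Schwarz and \eqref{eq:moment} give
\[
e\le C(s-r)e^{1/2}+Ch(s-r).
\]
Since $h\le s-r$, we get $e\le C(s-r)^2$. By Kolmogorov's criterion, the linear interpolations of $p(Y)$ are tight in $C[t_0,t_1]$. On a compact subset of $\cY$, the coordinates determine the metric up to uniform equivalence. Hence the processes $Y$ are tight and their limits have continuous paths. The controls lie in a compact space, and in (b) the law of $W^0$ is fixed.

\emph{Identification of the limit.} By \eqref{eq:s2} and \eqref{eq:moment}, the process
\[
\phi_j(Y_s)-\int_{t_0}^s\cG^{\vartheta_r}\phi_j(Y_r)\,dr
\]
is within $O(h)$ of a martingale in $L^1$. Its integrand is continuous in the state and action and bounded in $L^2$. Under any limit law it is therefore a martingale for the canonical filtration.

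Apply this to the monomials $p_i$ and $p_ip_j$. The martingale parts $M^j$ of $p_j(Y)$ are continuous, with $d[M^i,M^j]=\chi\,\vol_i\vol_j\,ds$, where $\vol_0=0$ and $\vol_j=\vol_{f^j}$ for $j\ge1$. In particular, the time component $\tau$ of $Y$ solves $\dot\tau=\chi(\tau)$ with $\tau_{t_0}=t_0$. Since $0\le\chi\le1$, we have $\tau_s\in[t_0,s]$. Hence $\chi(\tau_s)=1$ and $\tau_s=s$.

It remains to find a Brownian motion $W^0$ with $d[W^0,M^j]=\vol_j\,ds$ for all $j$. Then $M^j-\int\vol_j\,dW^0$ has zero bracket, which gives \eqref{eq:state} for each $f^j$ and, by density, for all $f$.

In (b), take the limit of the given Brownian motions. The martingale properties of $W^0$, $(W^0_s)^2-s$ and $W^0M^j-\int\vol_j\,ds$ pass to the limit by the same $L^2$ bounds. In (a), adjoin an independent Brownian motion $B$. Set $dW^0=dM^j/\vol_j$ when $j$ is the first index with $\vol_j(\nu_s)\ne0$, and $dW^0=dB$ when there is no such index. L\'evy's theorem shows that $W^0$ is a Brownian motion, and it has the required brackets.
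\end{proof}

\subsection{Comparison principle for the killed HJB}\label{sec:comparison}

\begin{proof}[Proof of Theorem~\ref{thm:comparison}]
Let $0<t_0<t_1<T$ and $\nu\in\cD$.

\emph{Step 1: some solution started at $\nu$ satisfies}
\begin{equation}\label{eq:super}
w(t_0,\nu)\ge\E\Big[w(t_1,\nu_{t_1})+\int_{t_0}^{t_1}c(\vartheta_s)\,ds\Big].
\end{equation}
Take $\chi$ vanishing at $0$ and $T$. Start from $Y_0=(t_0,\nu)$ and any $a_0$, and apply Lemma~\ref{lem:step} at each of the finitely many values of $Y_i$ to define $(Y_{i+1},a_{i+1})$. This produces an $n$-chain, and \eqref{eq:s1} gives
\[
\E\Big[w(Y_n)+h\sum_{i=1}^n\hat c(Y_i,a_i)\Big]\le w(t_0,\nu)+nh^2 .
\]
The functions $w$ and $\hat c$ are bounded and continuous, and $nh^2\to0$. Lemma~\ref{lem:compact}(a) gives \eqref{eq:super}.

\emph{Step 2: every solution started at $\nu$ satisfies}
\begin{equation}\label{eq:sub}
u(t_0,\nu)\le\E\Big[u(t_1,\nu_{t_1})+\int_{t_0}^{t_1}c(\vartheta_s)\,ds\Big].
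\end{equation}
For fixed $a$, the function $-u$ is a supersolution of the equation with action set $\{a\}$ and running cost $-c$. Step~1 gives \eqref{eq:sub} for one solution with constant control $a$, and Assumption~\ref{ass:wp} extends it to all such solutions. This holds for every interval inside $(0,T)$, every initial state and every $a$. Conditioning on $(\nu_{s_i},a_i)$ at each partition time and summing gives \eqref{eq:sub} for step controls.

A general control is a limit of step controls. By Lemma~\ref{lem:compact}(b) and Assumption~\ref{ass:wp}, the corresponding solutions converge in law to the given one. So \eqref{eq:sub} holds in general.

\emph{Step 3: conclusion.} Apply \eqref{eq:sub} to the solution from Step~1 and subtract \eqref{eq:super}:
\[
(u-w)(t_0,\nu)\le\E\,(u-w)(t_1,\nu_{t_1})\le\max_{\mathcal K}\,(u-w)^+(t_1,\cdot)+\varepsilon\|u-w\|_\infty .
\]
Here $\mathcal K$ is the compact set of Lemma~\ref{lem:compact}(c), which does not depend on $t_1$. Let $t_1\uparrow T$ and then $\varepsilon\downarrow0$. This gives $u\le w$ for $0<t<T$, and continuity gives it at $t=0$.
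\end{proof}

\subsection{Optimal control and HJB characterization}

\begin{proof}[Proof of Theorem~\ref{thm:control}]
Let $\alpha$ range over the laws of controls on $[0,T]$. For the solution with data $(\nu,\alpha)$, put
\[
J(r,\nu,\alpha)=\E\Big[\Phi(L(\nu_r))+\int_0^rc(\vartheta_s)\,ds\Big].
\]
By Lemma~\ref{lem:compact}(b) and Assumption~\ref{ass:wp}, the set of laws $\alpha$ is compact, the law of the solution is continuous in $(\nu,\alpha)$, and $J$ is jointly continuous. The coefficients do not depend on time, so $V(t,\nu)=\min_\alpha J(T-t,\nu,\alpha)$. Thus the infimum is attained, and $V$ is bounded and continuous with the stated terminal value.

By chattering, step controls give the same infimum. For a step control, the Brownian increments after $s_i$ are independent of $a_0,\dots,a_i$ and of the earlier increments. Sample each $a_i$ from its conditional law given the past, using a new independent uniform variable. Freezing these variables exhibits $\alpha$ as a mixture of laws of $W^0$-adapted step controls. The same mixture of their solutions is the solution for $\alpha$, by uniqueness. Hence one of them costs no more than $\alpha$. This proves (i).

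For (ii), let $\tau\in[t,T]$ be a stopping time and consider
\[
I=\E\Big[V(\tau,\nu_\tau)+\int_t^\tau c(\vartheta_s)\,ds\Big]
\]
for a solution started at $(t,\nu)$. For an optimal solution, conditioning at $\tau$ gives $I\le V(t,\nu)$. For any solution, $I\ge V(t,\nu)$. To see this, fix a dense sequence $(\alpha_i)$ and paste at $\tau$ the solution for the first $\alpha_i$ with $J(T-\tau,\nu_\tau,\alpha_i)<V(\tau,\nu_\tau)+\varepsilon$. This choice is measurable, and the resulting cost is at most $I+\varepsilon$.

Suppose $V-\phi$ has a local minimum equal to $0$ at $(t,\nu)$, with $t<T$, and $\partial_t\phi+H\phi>0$ there. Stop an optimal solution when $(s,\nu_s)$ leaves a small neighborhood on whose closure $V\ge\phi$ and $\partial_t\phi+H\phi>0$. It\^o's formula gives $I>V(t,\nu)$, a contradiction. Similarly, suppose that $\partial_t\phi+c(a)+\cL^a\phi<0$ for some $a$ at a local maximum equal to $0$. Then the constant control $a$ gives $I<V(t,\nu)$, again a contradiction. So $V$ is a viscosity solution, and Theorem~\ref{thm:comparison} gives uniqueness. This argument applies to any larger class of test functions for which It\^o's formula holds and $(\partial_t+\cL^a)\phi$ is jointly continuous.

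For (iii), the terms of $c(a)+\cL^aV$ that depend on $a^k$ are
\[
\theta_k(a^k)=\tfrac12\pi_kr_k(a^k)^2+e^{-\eta_ka^k}\int\lambda_{0,k}\,\mathcal M_k\,d\nu^k .
\]
A minimizer on $[0,\bar a]$ satisfies $a^k=\Pi_{[0,\bar a]}\big(a^k-\theta_k'(a^k)/(\pi_kr_k)\big)$, which is the stated formula.
\end{proof}

\section{Discussion and conclusion}\label{sec:discussion}

Killing and common noise need no separate comparison estimate in this proof. The separation argument uses only the linearity of $\cL^a$ and the bound $\cL^a\Psi\le C_0\Psi$, to which killing contributes with the favorable sign. The common noise appears as the bracket of the limiting martingales, so no second-order jets have to be matched. The number of populations affects only constants.

The method relies on the Hamiltonian being a minimum of linear operators over a compact set, and on uniqueness for the controlled dynamics. We make no claim about Isaacs equations, or about absorbing boundaries, where the coefficients lose the continuity used in Lemma~\ref{lem:compact}.

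\appendix
\section{Technical verification of well-posedness}\label{app}

\begin{proof}[Proof of Proposition~\ref{prop:wp}]
By Kantorovich duality, $\sW_1(\nu,\omega)$ is the supremum of $\ip f{\nu-\omega}$ over $f$ with $|f_k(0)|\le1$ and $\operatorname{Lip}f_k\le1$. Hence $\beta_k$ satisfies the same Lipschitz bound as $b_k$, uniformly in $a$, and $|\beta_k|\le C(1+|x|+m_1(\nu))$. We take $t_0=0$ and initial state $\nu_0$.

\emph{A pathwise fixed point.} Fix a path of $(W^0,\vartheta)$ and put $z=\sigma_0W^0$. Let $B$ be an auxiliary Brownian motion, with expectation $\E'$. For a $\sW_1$-continuous flow $\omega$ in $\cD$, define
\begin{align*}
X^{k,x}_s&=x+\int_0^s\beta_k(X^{k,x}_r,\omega_r,\vartheta_r)\,dr+\sigma_kB_s+z_s,\\
\ip f{(\cT\omega)_s}&=\sum_k\int\E'\Big[f_k(X^{k,x}_s)\exp\Big(-\int_0^s\lambda_k(X^{k,x}_r,\vartheta_r)\,dr\Big)\Big]\nu_0^k(dx).
\end{align*}
For two flows $\omega$ and $\tilde\omega$, Gronwall's inequality gives
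\[
|X_s^{k,x}|\le C\Big(1+|x|+\|B\|_\infty+\|z\|_\infty+\int_0^sm_1(\omega_r)\,dr\Big),\qquad
|X^{k,x}_s-\tilde X^{k,x}_s|\le C\int_0^s\sW_1(\omega_r,\tilde\omega_r)\,dr .
\]
The first bound shows that $\cT\omega$ is $\sW_2$-continuous. It also shows that, for all large $N$, the map $\cT$ preserves the set of flows with $m_1(\omega_s)\le Ne^{Ns}$, and that second moments are bounded on the image of this set. On this set, the two bounds and duality give
\[
\sW_1\big((\cT\omega)_s,(\cT\tilde\omega)_s\big)\le C_N\int_0^s\sW_1(\omega_r,\tilde\omega_r)\,dr .
\]
So the Picard iterates converge, and $\cT$ has exactly one fixed point. As the limit of the iterates of the constant flow, it is a measurable nonanticipative functional of $(W^0,\vartheta)$.

For any continuous adapted $\omega$, apply It\^o's formula and average over $(x,B)$. This shows that $\cT\omega$ satisfies \eqref{eq:state} with $\beta_k$ evaluated at $\omega_s$. In particular, the fixed point is a solution.

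\emph{Every solution is the fixed point.} Let $\nu_\cdot$ be a solution. Then $\nu_\cdot$ and $\cT\nu_\cdot$ satisfy the same linear equation. Fix $k$, and let $\zeta_s$ be the difference of their $k$th components, translated by $-z_s$. Put
\[
\hat\beta(s,x)=\beta_k(x+z_s,\nu_s,\vartheta_s),\qquad \hat\lambda(s,x)=\lambda_k(x+z_s,\vartheta_s).
\]
Take $f_k(x)=e^{i\xi x}$ in the linear equation and multiply by $e^{-i\xi z_s}$. In It\^o's product rule, all terms containing $\sigma_0$ cancel. By continuity in $\xi$ and Fourier inversion, almost surely $\zeta$ is a weak solution of
\[
\partial_s\zeta=\tfrac12\sigma_k^2\partial_{xx}\zeta-\partial_x(\hat\beta\zeta)-\hat\lambda\zeta,\qquad\zeta_0=0 .
\]

Fix such a path, a time $s$ and $f\in C_c^\infty(\R)$. Mollify $\hat\beta$ and $\hat\lambda$ in time and space. Let $v^\varepsilon$ be the Feynman--Kac solution of the backward equation with the mollified coefficients and terminal value $f$ at time $s$. It is a classical solution, even if $\sigma_k=0$, with bounded space derivatives and a time derivative of linear growth. Since $\zeta$ has bounded second moments in total variation, $v^\varepsilon$ is an admissible test function after a cutoff. The Lipschitz bounds on the coefficients give $|v^\varepsilon|+|\partial_xv^\varepsilon|\le C$ uniformly in $\varepsilon$. Therefore
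\[
\Big|\int f\,d\zeta_s\Big|\le C\int_0^s\!\!\int\big(|\hat\beta-\hat\beta^\varepsilon|+|\hat\lambda-\hat\lambda^\varepsilon|\big)\,d|\zeta_r|\,dr .
\]
The coefficients are uniformly Lipschitz in $x$, so for almost every $r$ the integrand tends to $0$ at every $x$. It is bounded by $C(1+|x|)$, and dominated convergence gives $\zeta_s=0$. Thus $\nu_\cdot=\cT\nu_\cdot$. Every solution is the same functional of its control, which proves Assumption~\ref{ass:wp}.
\end{proof}

\begin{remark}[Uniform continuity of the value]
Suppose that the drift is Lipschitz for $d_{\rm BL}$ in place of $\sW_1$. For bounded Lipschitz $f$, the expectation defining $\cT$ is bounded and Lipschitz in $x$, with deterministic constants. Gronwall's inequality then gives $d_{\rm BL}(\nu_s,\tilde\nu_s)\le Cd_{\rm BL}(\nu_0,\tilde\nu_0)$ for two solutions with the same control. The losses are Lipschitz in time because the intensities are bounded. So in this case $V$ is uniformly continuous, as stated in~\cite{ZW}.
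\end{remark}

\end{document}
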